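\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Degree Count for the Expressive Power of\\ Implicit Neural Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit neural representations (INRs) commonly pass sinusoidal features of a coordinate through a multilayer perceptron. Y\"uce et al.\ proved that, with $L$ layers and polynomial activations of degree $K$, the output contains only integer combinations of the input frequencies whose coefficients have absolute sum at most $K^{L-1}$. Earlier proofs expand products of sinusoids, using either trigonometric identities or convolutions of Fourier transforms. We give a one-paragraph proof without this step. We take the complex exponentials of the input frequencies as variables, so that the input mapping is linear and every monomial is already a single harmonic. The full theorem is then a bound on the degree of a polynomial. The same variables show that the bound is attained by a network of width one.
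\end{abstract}

\section{Introduction}

An implicit neural representation (INR) stores a signal as a network that maps coordinates to values. Widely used designs begin with a layer of sinusoids~\cite{tancik,sitzmann}, and the main theorem of Y\"uce, Ortiz-Jim\'enez, Besbinar and Frossard~\cite[Thm.~1]{yuce} describes the frequencies that the later layers can create from them.

The original proof follows sets of frequencies through the network, and takes two lemmas and three inductions. The shortest later argument that we know is due to Roddenberry et al.~\cite{roddenberry}. It has two stages: it writes the network as a polynomial in its features, and then finds the spectrum of each monomial with the convolution theorem for distributions. This raises a question: \emph{can the theorem be read off from the first stage alone?}

We show that it can, if the degree is counted in complex exponentials instead of in the features. Specifically:
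\begin{itemize}
\setlength{\itemsep}{0pt}
\item We prove the theorem for arbitrary weights, biases, frequencies and phases, using only Euler's formula and the degree of a product of polynomials.
\item We use the same variables to show that the frequency set cannot be reduced.
\end{itemize}
Both ingredients of the proof are classical, and the degree bound is already in~\cite{roddenberry}. Our contribution is to arrange them so that nothing else is needed.

\section{Implicit Neural Representations}

We use the architecture of~\cite{yuce}. Fix frequencies $\bm\Omega_0,\dots,\bm\Omega_{T-1}\in\R^D$, forming the rows of a matrix $\bm\Omega$, and phases $\bm\phi\in\R^T$. An INR with $L\geq1$ layers maps $\bm r\in\R^D$ to $f_{\bm\theta}(\bm r)\in\R$ by
\begin{equation}\label{eq:inr}
\begin{aligned}
\bm z^{(0)}&=\gamma(\bm r)=\sin(\bm\Omega\bm r+\bm\phi),\\
\bm z^{(\ell)}&=\rho^{(\ell)}\big(\bm W^{(\ell)}\bm z^{(\ell-1)}+\bm b^{(\ell)}\big),\qquad \ell=1,\dots,L-1,\\
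f_{\bm\theta}(\bm r)&=\bm W^{(L)}\bm z^{(L-1)}+\bm b^{(L)}.
\end{aligned}
\end{equation}
The weights $\bm W^{(\ell)}$ and biases $\bm b^{(\ell)}$ are real and of any compatible sizes. The sine and the activations $\rho^{(\ell)}$ act entrywise.

ReLU activations give Fourier feature networks~\cite{tancik}, and sine activations give SIRENs~\cite{sitzmann}. The theorem concerns polynomial activations, which serve in~\cite{yuce} as a model for both.

\section{Expressive Power of INRs}

A single frequency shows the idea. Write $j=\sqrt{-1}$. A monomial in the feature $\sin(\omega r)$ is a mixture of several harmonics, which still have to be found. A monomial in $u=e^{j\omega r}$ and $v=e^{-j\omega r}$ is one harmonic, $u^mv^n=e^{j(m-n)\omega r}$. Since $\sin(\omega r)=(u-v)/(2j)$ is linear in $u$ and $v$, working in these variables costs nothing in degree.

\begin{theorem}[Y\"uce et al.~\cite{yuce}]\label{thm:main}
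Let $f_{\bm\theta}$ be given by Eq.~\eqref{eq:inr}, where every $\rho^{(\ell)}$ is a real polynomial of degree at most $K$. Then there are real numbers $c_{\bm\omega}$ and $\psi_{\bm\omega}$ such that, for all $\bm r\in\R^D$,
\begin{equation}\label{eq:expansion}
f_{\bm\theta}(\bm r)=\sum_{\bm\omega\in\mathcal H(\bm\Omega)}c_{\bm\omega}\sin\big(\inner{\bm\omega}{\bm r}+\psi_{\bm\omega}\big),
\end{equation}
where
\begin{equation}\label{eq:set}
\mathcal H(\bm\Omega)\subseteq\left\{\sum_{t=0}^{T-1}s_t\bm\Omega_t\;\middle|\;s_t\in\mathbb Z,\ \sum_{t=0}^{T-1}|s_t|\leq K^{L-1}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
The complete argument is in Appendix~\ref{app:main}.
\end{proof}

The activations may differ between layers. If their degrees are $K_1,\dots,K_{L-1}$, the same proof gives the bound $K_1\cdots K_{L-1}$ in place of $K^{L-1}$. One neuron per layer is enough to attain it.

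\begin{example*}
Let $\bm\Omega$ be arbitrary, let every $\phi_t=\pi/2$, and let $\rho^{(\ell)}(z)=z^{K_\ell}$ with $K_\ell\geq1$. Take one neuron per layer, with $\bm W^{(1)}=(2,\dots,2)$, $b^{(1)}=1$, all later weights equal to $1$ and all later biases equal to $0$. Then
\begin{equation}\label{eq:example}
f_{\bm\theta}(\bm r)=\Big(1+2\sum_{t=0}^{T-1}\cos\inner{\bm\Omega_t}{\bm r}\Big)^{N},\qquad N=K_1\cdots K_{L-1}.
\end{equation}
Every finite expansion of this function in sinusoids contains, up to sign, each frequency $\sum_ts_t\bm\Omega_t$ with $s_t\in\mathbb Z$ and $\sum_t|s_t|\leq N$.
\end{example*}
\begin{proof}
This is verified in Appendix~\ref{app:example}.
\end{proof}

The example also settles a point of indexing. The statement printed in~\cite{yuce} asks for polynomial activations ``for $\ell>1$'', while the base case of its proof uses the same assumption for $\ell=1$. We include $\ell=1$ because the statement is false without it. Indeed, for $K\geq1$ and $L\geq2$, take $D=T=1$, $\Omega_0=1$, $K_1=K+1$, and $K_\ell=K$ for $\ell>1$. The output then contains the frequency $(K+1)K^{L-2}>K^{L-1}$.

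\section{Related work}

Y\"uce et al.~\cite{yuce} motivate their theorem by applying a polynomial to one complex exponential, and our proof develops that remark. Their own proof works with real sinusoids. A first lemma multiplies two sums of cosines, and a second treats powers of a sum by induction. An induction over layers follows, with a further induction over powers inside it. Ke et al.~\cite{ke} recently proved a Chebyshev analogue by a similar propagation of sets through the layers. In our proof, the only thing carried from one layer to the next is a bound on the degree.

The closest work is that of Roddenberry et al.~\cite[Thm.~1 and App.~A]{roddenberry}. They observe that an INR is a polynomial of degree at most $K^{L-1}$ in its features. From this they express the Fourier transform of the network, multiplied by a smooth cutoff, through iterated convolutions. They note that this recovers Theorem~\ref{thm:main}. Carrying out the recovery means transforming each sine into two Dirac masses, expanding the convolution powers, bounding their supports, and transforming back. Their method also covers wavelet features, which ours does not. For sinusoids, we keep their degree count and remove the stage that follows it, as summarized in Table~\ref{tab:compare}.

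\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Proof & Carried through the layers & Work needed for products\\
\midrule
Y\"uce et al. & a set of frequencies & two lemmas, two inductions on powers\\
Roddenberry et al. & degree in the features & Fourier transform, convolutions, inversion\\
This paper & degree in the exponentials & $e^xe^y=e^{x+y}$\\
\bottomrule
\end{tabular}
\caption{Three routes to Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

The individual ideas have other precedents. Writing trigonometric polynomials as polynomials in $e^{\pm jx}$ is standard~\cite{zygmund}. The growth of degree with depth is a starting point of Kileel et al.~\cite{kileel}. Fathony et al.~\cite{fathony} expand multiplicative filter networks in sinusoids. Yang et al.~\cite{yang} show that a polynomial network has a finite expansion in any basis whose span is closed under multiplication, and they use products of complex exponentials to control subbands. Kam et al.~\cite{kam} exploit the same multiplicative structure in two-layer networks with roots of unity as inputs. For sine activations, which lie outside Theorem~\ref{thm:main}, Novello~\cite{novello} gives infinite expansions with amplitude bounds.

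\section{Conclusion}

The frequency bound of Y\"uce et al.\ is a bound on the degree of the network as a polynomial in $2T$ complex exponentials. In these variables the monomials are the harmonics themselves, so the theorem needs no auxiliary lemma and no Fourier transform. Its sharpness follows from a polynomial with positive coefficients.

\appendix
\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $u_t=e^{j\inner{\bm\Omega_t}{\bm r}}$ and $v_t=e^{-j\inner{\bm\Omega_t}{\bm r}}$. By Euler's formula, each feature
\[
z^{(0)}_t=\frac{e^{j\phi_t}u_t-e^{-j\phi_t}v_t}{2j}
\]
is a complex polynomial of total degree one in these $2T$ quantities. An affine combination $p$ of polynomials of degree at most $q$ has degree at most $q$, and $\sum_{k=0}^K\alpha_kp^k$ then has degree at most $Kq$. After its $L-1$ activations, $f_{\bm\theta}$ is therefore a polynomial of degree at most $K^{L-1}$. Each of its monomials is
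\begin{equation}\label{eq:monomial}
\prod_tu_t^{m_t}v_t^{n_t}=e^{j\inner{\bm\omega}{\bm r}},\qquad \bm\omega=\sum_t(m_t-n_t)\bm\Omega_t,
\end{equation}
with $\sum_t|m_t-n_t|\leq\sum_t(m_t+n_t)\leq K^{L-1}$. Collecting equal frequencies gives $f_{\bm\theta}(\bm r)=\sum_{\bm\omega\in\mathcal H(\bm\Omega)}d_{\bm\omega}e^{j\inner{\bm\omega}{\bm r}}$, with nonzero constants $d_{\bm\omega}\in\mathbb C$ and $\mathcal H(\bm\Omega)$ as in Eq.~\eqref{eq:set}. Since $f_{\bm\theta}$ is real, it equals the real part of this sum:
\[
f_{\bm\theta}(\bm r)=\sum_{\bm\omega\in\mathcal H(\bm\Omega)}|d_{\bm\omega}|\sin\Big(\inner{\bm\omega}{\bm r}+\arg d_{\bm\omega}+\frac\pi2\Big).\qedhere
\]
\end{proof}

The proof uses the existence of a polynomial expression for $f_{\bm\theta}$ and never its uniqueness. It is thus unaffected by the relations $u_tv_t=1$, or by zero, repeated or rationally dependent frequencies.

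\subsection{Width-one example}\label{app:example}

\begin{proof}
The first preactivation is $1+2\sum_t\cos\inner{\bm\Omega_t}{\bm r}$, and the activations raise it in turn to the powers $K_1,\dots,K_{L-1}$. This gives Eq.~\eqref{eq:example}, that is,
\[
f_{\bm\theta}=\Big(1+\sum_tu_t+\sum_tv_t\Big)^N.
\]
Every monomial of degree at most $N$ occurs in this power with a positive coefficient. Given integers $s_t$ with $\sum_t|s_t|\leq N$, set $m_t=\max(s_t,0)$ and $n_t=\max(-s_t,0)$. The monomial in Eq.~\eqref{eq:monomial} then has degree at most $N$ and frequency $\bm\omega=\sum_ts_t\bm\Omega_t$. Positive coefficients cannot cancel, so $d_{\bm\omega}>0$.

As $R\to\infty$, the mean of $e^{j\inner{\bm\xi}{\bm r}}$ over $[-R,R]^D$ tends to $0$ for every $\bm\xi\neq\bm0$. Hence the mean of $f_{\bm\theta}(\bm r)e^{-j\inner{\bm\omega}{\bm r}}$ tends to $d_{\bm\omega}>0$. This limit would be $0$ if $f_{\bm\theta}$ were a finite sum of sinusoids with no frequency equal to $\pm\bm\omega$.
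\end{proof}

\end{document}
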